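# Existence and Complexity of Bounded Disturbance Observers Under Switching: One Exponential per Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies bounded Disturbance Observers (DOs) for discrete-time linear systems of order $n$ that switch arbitrarily among $m\ge2$ modes. The mode is measured, the initial state is unknown, and the disturbance has bounded increments. We give a necessary and sufficient rank condition for the existence of a bounded DO, and a set-membership DO that is bounded whenever the condition holds. The main result concerns the number of samples needed before a finite error can be guaranteed. When finite, this number is at most a tower of $\lceil n/2\rceil-1$ exponentials topped by a polynomial in $m$. This height is attained for every even $n$ when $m>n$, and two modes with one sensor already give height $n/2-O(\sqrt n)$. With $O(n)$ modes, the best achievable asymptotic error and the classical index of pathwise observability can also be finite towers of height proportional to $n$. Finally, for rational data, deciding the existence of a bounded DO and deciding pathwise observability are both TOWER-complete, even with two modes. Hence neither property has a test of elementary running time.

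**Index Terms.** Disturbance observer, switched system, set-membership filter, pathwise observability, computational complexity.

## I. Introduction

### A. Motivation and Related Work

A disturbance observer (DO) reconstructs an unknown input of a plant from its measurements. Since the disturbance may drift without limit, the first question is whether any observer keeps the error bounded. For time-invariant discrete-time plants, conditions tied to particular observer structures were given in [1]–[3]. Li, Cong and Dong [4] posed the question for all observers at once. They proposed a rank test and a set-membership DO designed to be *complete*, that is, bounded whenever some DO is. Both use a number of samples comparable to the order of the plant.

Many plants have several operating modes, and the observer knows the current mode but cannot choose it. Work on estimation for such plants falls into two classes.

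- **Structural and observer-design class.** Observability, detectability and observer constructions are studied in [5]–[7], among others. In [5] and [7] the conditions refer to a given switching signal, and the observer collects information over intervals on which they hold.
- **Pathwise class.** A system is *pathwise observable* if, for some length, every mode sequence of that length determines the initial state. The least such length is its index. Gurvits [8] and Babaali and Egerstedt [9] proved that this property is decidable, and [9] bounds the index by a rapidly growing function of the order and the number of modes. A single plant with data losses is treated in [10].

Related questions arise for programs with equality guards. Their termination is decidable by descending-chain arguments, even for polynomial updates [11], [12], and such arguments also give decidability in our setting.

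Decidability does not say how many samples an observer needs, how large its error must be, or whether the existence condition can be made easy to check. To the best of our knowledge, these questions are open both for DOs and for pathwise observability. In particular, we know of no result showing that very large bounds are necessary for linear systems.

### B. Our Contributions

Write $\exp_0(t)=t$ and $\exp_{h+1}(t)=2^{\exp_h(t)}$. For a measured mode and an unknown initial state, the contributions are as follows.

- We give an existence condition and a complete DO that use $\exp_{\lceil n/2\rceil-1}(m^{21})$ samples (Theorems 1 and 2).
- We show that the height of this tower is exact for even $n$ and $m>n$. For two modes and one sensor it is exact up to $O(\sqrt n)$ (Theorem 3).
- We construct systems with $O(n)$ modes whose optimal asymptotic error, or whose pathwise observability index, is finite but at least a tower of height proportional to $n$ (Theorems 4 and 5).
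- We prove that the existence of a bounded DO and pathwise observability are TOWER-complete for rational data (Theorem 6).

The lower bounds adapt Stockmeyer's idea of nested counters [13]. Three features of linear systems must be overcome: a zero output tests only equalities, the counters must terminate from every real initial state, and for observability no coordinate is known to be nonzero.

### C. Notation and Preliminaries

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Modes are also called *letters*, and sequences of modes are *words*. Following [4] and [14], $[\![\mathbf d_k]\!]^+$ is the set of values of $d_k$ consistent with the data up to time $k$. A *dyadic* number is a rational whose denominator is a power of two.

A function is *elementary* if it is computable in time $\exp_h(\text{input length})$ for some fixed $h$. The class TOWER consists of the problems decidable in time $\exp_{e(t)}(1)$ on inputs of length $t$, for some elementary $e$. Completeness refers to elementary many-one reductions. TOWER is closed under complement, and no TOWER-hard problem is elementary [15].

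## II. System Model and Problem Description

Consider the plant

$$x_{k+1}=\Phi_{\sigma_k}x_k+\Gamma_{\sigma_k}u_k+G_{\sigma_k}d_k,\qquad y_k=\Xi_{\sigma_k}x_k, \tag{1}$$

$$d_{k+1}=d_k+\Delta d_k,\qquad \|\Delta d_k\|\le1. \tag{2}$$

Here $x_k\in\mathbb R^n$, $d_k\in\mathbb R^q$, $y_k\in\mathbb R^l$, the input $u_k$ is known, and $\sigma_k\in\{1,\dots,m\}$. Unless stated otherwise, $m\ge2$.

**Assumption 1.** The switching signal is arbitrary, and $\sigma_k$ is known at time $k$.

**Assumption 2.** The pair $(x_0,d_0)$ ranges over $\mathbb R^{n+q}$, and the increments are subject only to (2).

A *record* is a sequence of modes, inputs and outputs that (1)–(2) can produce. A DO is any family of maps $\hat d_k(\sigma_{0:k},u_{0:k-1},y_{0:k})$, with no restriction on structure or memory. We use the boundedness notion of [4].

**Definition 1 (Bounded DO).** A DO is bounded if, along every record,

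$$\limsup_{k\to\infty}\ \sup_{d\in[\![\mathbf d_k]\!]^+}\|\hat d_k-d\|<\infty. \tag{3}$$

The left side of (3) is called the *asymptotic error*.

**Problem 1 (Existence Condition).** For which plants does a bounded DO exist?

**Problem 2 (Complete Algorithm).** Find a DO that is bounded for all these plants.

**Problem 3 (Fundamental Limits).** How many samples, how much error and how much computation are unavoidable?

These problems are treated in Sections III, IV and V, respectively.

## III. Analysis of the Existence Condition

### A. Existence Condition of Bounded Disturbance Observers

Put

$$A_\sigma=\begin{bmatrix}\Phi_\sigma&G_\sigma\\0&I\end{bmatrix},\qquad C_\sigma=\begin{bmatrix}\Xi_\sigma&0\end{bmatrix}.$$

For a word $w=\sigma_0\cdots\sigma_{L-1}$, let $O_w$ have the block rows $C_{\sigma_k}A_{\sigma_{k-1}}\cdots A_{\sigma_0}$ for $0\le k<L$. Let $O_w^x$ consist of its first $n$ columns.

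**Definition 2 (Disturbance Index).** A finite or infinite word *hides* $d\in\mathbb R^q$ if, with zero input and constant disturbance $d$, some initial state gives zero output along the whole word. The *disturbance index* $\mu$ is the least $L$ such that no word of length $L$ hides a nonzero $d$. If there is no such $L$, then $\mu=\infty$.

A finite word $w$ hides no nonzero disturbance exactly when

$$\operatorname{rank}O_w=\operatorname{rank}O_w^x+q. \tag{4}$$

To bound $\mu$, we fix $d$ and regard the plant as a program. A *guarded system* on $\mathbb R^n$ has finitely many letters. Each letter has a *guard*, which is a set of affine equations, and an affine *update*. A *run* is a word together with an initial state such that each letter's guard holds just before its update is applied. Thus the words hiding $d$ are the words of the runs of the system with guards $\Xi_\sigma x=0$ and updates $x\mapsto\Phi_\sigma x+G_\sigma d$.

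Define

$$N(n,m)=\exp_{\lceil n/2\rceil-1}\!\left(m^{21}\right). \tag{5}$$

**Lemma 1.** If a guarded system on $\mathbb R^n$ with at most $m$ letters has a run of length $N(n,m)$, then it has an infinite run whose word is periodic.

*Proof:* See Appendix A. ∎

**Theorem 1 (Existence Condition).** Under Assumptions 1 and 2, the following are equivalent.

1. A bounded DO exists.
2. No periodic infinite word hides a nonzero disturbance.
3. Every word of length $N(n,m)$ satisfies (4), that is, $\mu\le N(n,m)$.

*Proof:* Suppose that an infinite word hides $d\ne0$. Along the record with this word and zero inputs and outputs, $[\![\mathbf d_k]\!]^+$ contains the line $\mathbb Rd$ for every $k$. No DO then satisfies (3), so 1) implies 2).

If a word of length $N(n,m)$ hides some $d\ne0$, Lemma 1 gives a periodic word hiding the same $d$. So 2) implies 3).

Finally, 3) implies 1) by the error bound of Theorem 2, whose proof does not use the present theorem. ∎

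**Remark 1.** For each $k<\mu-1$, the first argument above gives a record for which $[\![\mathbf d_k]\!]^+$ contains a line. Hence no observer can guarantee a finite error from fewer than $\mu$ samples. Theorem 2 shows that $\mu$ samples suffice.

### B. Comparison to Existing Results

For one mode and fixed $d$, the initial states giving $L$ zero outputs form affine sets that decrease strictly with $L$ until they stabilize. Hence $\mu\le n+1$ or $\mu=\infty$. Condition (4) is then the rank test of [4], except that $n+1$ block rows are needed where [4] uses $n$. The scalar plant $\Phi=G=\Xi=1$ shows that the extra row matters.

The existence of a bound depending only on $n$ and $m$ is in the spirit of [8] and [9]. Theorem 1 does not require the state to be observable, and its bound does not depend on $q$ or $l$. Its main feature is that one exponential is spent for every *two* state dimensions, which Theorem 3 shows to be the true rate.

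## IV. A Complete Disturbance Observer: A Set-Membership Method

### A. Set-Membership Filter-Based Disturbance Observer

The observer is the finite-window construction of [4] and [16], with the matrices selected by the measured mode.

**Algorithm 1.** Fix a filtering interval $\delta$. At each time $k$:

1. Set $k_0=\max\{0,k-\delta\}$.
2. Let $\mathcal Z_k^d$ be the set of values of $d_k$ over all solutions of (1)–(2) on $[k_0,k]$ that match the record, with $(x_{k_0},d_{k_0})$ free.
3. If $\mathcal Z_k^d$ is bounded, let $\hat d_k$ be the center of its interval hull. Otherwise set $\hat d_k=0$.

The set in Line 2 is a polyhedron containing $[\![\mathbf d_k]\!]^+$. Line 3 requires $2q$ linear programs.

### B. Boundedness and Completeness

**Theorem 2 (Completeness).** Suppose $\mu<\infty$ and $\delta\ge\mu-1$. There is a constant $E$ such that Algorithm 1 has error at most $E$ on every record, for all $k\ge\mu-1$.

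Suppose also that, for a positive integer $b$, all entries of $\Phi_\sigma,G_\sigma,\Xi_\sigma$ are multiples of $1/b$ of modulus at most $b$. Then one can take

$$E=2\mu(\nu\beta)^{\nu+1},\qquad \nu=n+q,\quad \beta=(\nu b^2)^\mu. \tag{6}$$

*Proof:* See Appendix B. ∎

By Theorem 1, Algorithm 1 with $\delta=N(n,m)-1$ is therefore bounded whenever any DO is.

## V. Fundamental Limits Under Switching

### A. Number of Samples

**Theorem 3 (Exact Tower Height).**

(a) For every even $n\ge2$ and every $m>n$, there is a plant of order $n$ with $m$ modes, integer matrices and $q=l=1$ such that

$$\exp_{n/2-1}(m-n+1)<\mu\le\exp_{n/2-1}\!\left(m^{21}\right). \tag{7}$$

(b) For every $p\ge2$, there is a plant of order $2p^2+4p+127$ with two modes and $q=l=1$ such that

$$\exp_{p^2+p-2}(2)<\mu<\infty.$$

Its entries are integers bounded independently of $p$, and only $\Phi$ depends on the mode.

*Proof:* See Appendix C. ∎

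Adding disconnected, unmeasured states does not change $\mu$. Thus, for two modes, the largest finite index among plants of order $n$ is a tower of height between $n/2-O(\sqrt n)$ and $n/2+O(1)$.

### B. Asymptotic Error

A large index might affect only the initial transient. The next result shows that the asymptotic error can be of tower size too.

**Theorem 4.** For every $h\ge1$, there is a plant with $n=6h+2$, $m=5h+1$ and $q=1$ that has the following properties.

- Its entries are multiples of $1/2$ of modulus at most $2$.
- A bounded DO exists.
- Along one record with periodic switching, every DO has asymptotic error at least $\exp_h(1)$.

*Proof:* See Appendix D. ∎

For such entries and $m=O(n)$, equations (5) and (6) bound the optimal error by a tower of height $n/2+o(n)$. The worst-case height is therefore $\Theta(n)$.

### C. Pathwise Observability

The *pathwise observability index* of the pairs $(\Phi_\sigma,\Xi_\sigma)$ is the least $L$ such that $\operatorname{rank}O_w^x=n$ for every word of length $L$. The system is pathwise observable if this index is finite.

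**Theorem 5.**

(a) A pathwise observable system has index at most $N(n,m)$.

(b) For every $h\ge2$, there is a pathwise observable system with $n=12h+4$ and $m=5h+1$ whose index exceeds $\exp_h(1)$. Its matrices are rational, and every $\Phi_\sigma$ is invertible.

(c) Part (b) also holds with $m=2$ and $n=O(h^2\log h)$.

*Proof:* See Appendix E. ∎

### D. Complexity of the Existence Condition

**Theorem 6.** For rational matrices, the following problems are TOWER-complete.

(a) Decide whether a bounded DO exists. Hardness holds with $m=2$, $q=l=1$, and only $\Phi$ depending on the mode.

(b) Decide pathwise observability. Hardness holds with $m=2$ and invertible $\Phi_\sigma$.

*Proof:* See Appendix F. ∎

**Remark 2.** Consequently, no rank test or system of linear matrix inequalities that can be constructed in elementary time is necessary and sufficient for either property. This conclusion uses no unproved complexity assumption.

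## VI. Numerical Example

We write out the plant of Theorem 3(a) for $n=4$ and $m=5$. Its state is $(a_0,e_0,a_1,e_1)$.

| Mode | Output | Next state |
|---|---|---|
| $\mathsf S_1$ | $a_0$ | $(d,\ e_0,\ a_1,\ e_1)$ |
| $\mathsf D_{1,b}$, $b=0,1$ | $a_0-e_0$ | $(0,\ e_0+d,\ 2a_1+bd,\ e_1)$ |
| $\mathsf D_{2,b}$, $b=0,1$ | $a_1-e_1$ | $(a_0,\ 0,\ 0,\ e_1+d)$ |

Start from the zero state with constant $d$. Apply $\mathsf D_{1,b}\,\mathsf S_1\,\mathsf D_{1,b'}\,\mathsf D_{2,0}$ four times, with $bb'=00,01,10,11$. All 16 outputs are zero, whatever the value of $d$.

For $m=n+1$, the words constructed in Appendix C have the following lengths. Each of these plants admits a bounded DO.

| Order $n$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Bound $n+1$ on a finite $\mu$ for one mode | 5 | 7 | 9 | 11 |
| Length of the word hiding $d$ | 16 | 272 | 17,891,328 | $>2^{65536}$ |

## VII. Conclusion

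Under measured arbitrary switching and an unknown initial state, bounded DOs have an exact existence condition and a complete set-membership design. In the worst case, the number of samples grows by one exponential for every two states, and deciding existence is TOWER-complete. Pathwise observability is also TOWER-complete and has no elementary bound on its index.

These are worst-case results, and particular plants can be much easier. For the asymptotic error and the observability index with $O(n)$ modes, we determined the tower height only up to a constant factor. The lower bounds are about $n/6$ and $n/12$, against an upper bound of about $n/2$.

## Appendix A: Proof of Lemma 1

We prove a statement about graphs that allows induction on the dimension.

A *program of dimension at most $r$* is a finite directed multigraph with the following data. Each vertex $v$ carries an affine space $X_v$ of dimension at most $r$. Each edge $e:v\to v'$ carries an affine map $f_e:D_e\to X_{v'}$, where $D_e$ is a nonempty affine subspace of $X_v$. A run follows a path and applies the maps in order, each within its domain.

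Given $s_0\ge1$ and $s_1\ge2$, define $s_{i+2}=s_{i+1}^{\,s_i+2}$.

*Step 1 (Dimension reduction).* Suppose that the program has at most $s_0$ vertices, at most $s_1$ edges, and no infinite run along a periodic path. We claim that every run has length less than $2^rs_0s_1\cdots s_r$.

Call an edge *full* if $\dim D_e=r$. Its map is then defined on the whole space of its source. A closed path of full edges could be repeated forever. Hence any $s_0$ consecutive edges of a run include one that is not full.

If $r=0$, all edges are full, and the claim follows.

Let $r\ge1$. Form a new program whose vertices are the non-full edges $e$, carrying the spaces $D_e$. Consider each path $e,g_1,\dots,g_j,e'$ in which $e,e'$ are non-full, the $g_i$ are full, and $0\le j<s_0$. Restrict $f_{g_j}\circ\cdots\circ f_{g_1}\circ f_e$ to the points that it sends into $D_{e'}$. If this domain is nonempty, make the restricted map an edge from $e$ to $e'$.

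The new program has dimension at most $r-1$ and at most $s_1$ vertices. Its number of edges is at most

$$s_1^2\sum_{j<s_0}s_1^j\le s_2.$$

It has no infinite run along a periodic path, since such a run would expand to one of the original program. By induction, its runs are shorter than $B=2^{r-1}s_1\cdots s_r$.

An original run of length $L$ contains at least $\lfloor L/s_0\rfloor$ non-full edges. It therefore gives a new run of length at least $\lfloor L/s_0\rfloor-1$. Thus $L<s_0(B+1)\le2s_0B$, which proves the claim.

*Step 2 (Growth).* After letters with empty guards are discarded, a guarded system is a program with one vertex. Take $s_0=1$, $s_1=m$ and $r=n$.

Put $Q_i=\prod_{j=0}^i(s_j+2)$. Induction gives $s_{i+2}=m^{Q_i}$. For $i\ge2$ we have $Q_i\ge\max\{m,9\}$, so $s_{i+1}\le s_{i+2}\le2^{Q_i^2}$. Therefore

$$Q_{i+2}\le4Q_i\,2^{2Q_i^2}\le2^{3Q_i^2},\qquad Q_{i+2}^3\le2^{Q_i^3}.$$

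Also $Q_2=3(m+2)(m^3+2)\le m^7$. With $h=\lceil n/2\rceil$, we obtain

$$2^ns_0\cdots s_n\le Q_{2h}^3\le\exp_{h-1}(m^{21})=N(n,m).\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $k\ge\mu-1$, and let $w$ consist of the last $\mu$ modes. Stack the last $\mu$ outputs and subtract the known contribution of the inputs. The result is

$$Y=O_wz+H_w\Delta.$$

Here $z=(x_{k-\mu+1},d_{k-\mu+1})$, the vector $\Delta$ stacks the $\mu-1$ increments, and $H_w$ depends only on $w$.

Since $\ker O_w\subseteq\ker[\,0\ \ I\,]$, there is a matrix $P_w$ with $P_wO_w=[\,0\ \ I\,]$. Every $d\in\mathcal Z_k^d$ therefore satisfies

$$\|d-P_wY\|\le\mu+\|P_wH_w\|.$$

The half-widths of the interval hull of $\mathcal Z_k^d$ obey the same bound, and hence so does the error. Maximizing over the finitely many words $w$ gives $E$.

For (6), note that $b^\mu O_w$ is an integer matrix with entries of modulus at most $\beta$, and that $\|b^\mu H_w\|\le\mu\beta$. Choose a nonsingular submatrix $S$ of $b^\mu O_w$ of maximal size. We may take each row of $b^{-\mu}P_w$ to be zero or a row of $S^{-1}$ padded with zeros. Cramer's rule gives $\|S^{-1}\|\le(\nu\beta)^\nu$. Hence $\|P_wH_w\|\le\mu\beta(\nu\beta)^\nu$, and (6) follows. ∎

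## Appendix C: Proof of Theorem 3

When $q=1$, scaling allows us to take $d=1$ in Definition 2.

### A. Proof of Part (a)

Let $n=2h$ and $K=m-2h$. The coordinates are $a_j,e_j$ for $0\le j<h$. There are two kinds of letters.

- For $1\le c\le K$, the *seed* $\mathsf S_c$ has guard $a_0=0$ and update $a_0\leftarrow c$.
- For $1\le j\le h$ and $b\in\{0,1\}$, the *level-$j$ letter* $\mathsf D_{j,b}$ has guard $a_{j-1}=e_{j-1}$ and update

$$a_{j-1}\leftarrow0,\quad e_{j-1}\leftarrow e_{j-1}+1,\quad a_j\leftarrow2a_j+b,\quad e_{j-2}\leftarrow0. \tag{8}$$

Assignments to $a_h$ and $e_{-1}$ are omitted, and unlisted coordinates are unchanged. Each guard is one homogeneous equation and defines $\Xi_\sigma$. The constants in the updates define $G_\sigma$.

*Step 1 (No infinite run).* Suppose that an infinite run exists. Any two seeds are separated by a level-1 letter, so some level occurs infinitely often. Let $J$ be the highest such level.

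Eventually $e_{J-1}$ is never reset, so it tends to infinity. The level-$J$ guard then shows that $a_{J-1}$ is unbounded.

Now suppose that $a_j$ is unbounded for some $j\ge1$. This coordinate is changed only by level-$j$ letters and by the resets at level $j+1$. Hence there are stretches containing arbitrarily many level-$j$ letters and no level-$(j+1)$ letter. In such a stretch, $e_{j-1}$ increases at each level-$j$ letter and is never reset. The guard forces $a_{j-1}$ to be unbounded as well.

It follows that $a_0$ is unbounded. But $a_0$ takes only its initial value and values in $\{0,\dots,K\}$, a contradiction. Lemma 1 now gives the upper bound in (7).

*Step 2 (A long run).* Put $n_1=K+1$ and $n_{j+1}=2^{n_j}$. Let $W_0(0)$ be the empty word, and let $W_0(v)=\mathsf S_v$ for $1\le v\le K$. For $1\le j\le h$ and $0\le v<n_{j+1}$, define

$$W_j(v)=W_{j-1}(0)\,\mathsf D_{j,b_0}\ W_{j-1}(1)\,\mathsf D_{j,b_1}\cdots W_{j-1}(n_j-1)\,\mathsf D_{j,b_{n_j-1}},$$

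where $b_0\cdots b_{n_j-1}$ is the binary expansion of $v$, most significant digit first.

We claim that if $a_0,\dots,a_j$ and $e_0,\dots,e_{j-1}$ are initially zero, then $W_j(v)$ passes all guards. Its net effect is to set $a_j=v$ and $e_{j-1}=n_j$, where these coordinates exist.

This is clear for $j=0$. In the inductive step, $a_{j-1}=e_{j-1}=i$ holds after the factor $W_{j-1}(i)$, so the next guard holds. That letter appends a digit to $a_j$, increments $e_{j-1}$, and clears $a_{j-1}$ and $e_{j-2}$. The hypothesis for the next factor is thereby restored, and the claim follows.

Thus $W_h(0)$ is the word of a run from the zero state. Its length is at least $n_h=\exp_{h-1}(m-n+1)$. ∎

### B. Reduction to Two Modes and One Sensor

Encoding many matrices by two is a standard device [17]. The following version adds few states when the letters differ only through a few linear functionals.

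**Lemma 2.** Consider a guarded system on $\mathbb R^n$ with $m$ letters, guards $E_i\pi(\xi)=0$ and updates $\xi\mapsto F\xi+U_i\pi(\xi)$. Here $\pi(\xi)=(P\xi,1)\in\mathbb R^{r+1}$, and each $E_i$ has $g\ge1$ rows.

There is a two-mode plant of order $n+(m+g)(r+1)+g+1$, with $q=l=1$ and constant $G,\Xi$, such that:

- an infinite word hides $d=1$ if and only if the guarded system has an infinite run;
- a run of length $L$ gives a word of length at least $L$ hiding $d=1$.

*Proof:* Number the letters $g+1,\dots,M$, where $M=m+g$. Add dummy letters $i\le g$ with $U_i=0$ and $E_i\pi\equiv(1,0,\dots,0)^\top$.

The plant state consists of $\xi$, slots $v_1,\dots,v_M\in\mathbb R^{r+1}$, a buffer $f\in\mathbb R^g$, and a scalar $\theta$. In both modes, $\theta^+=d$ and $y=f_1$. Let $\tau_i$ be the last entry of $v_i$.

The mode *wait* keeps $\xi$ fixed and sets

$$v_1^+=0,\qquad v_{i+1}^+=v_i,\qquad f^+=(f_2,\dots,f_g,0)+\Big(\theta-\sum_{i<M}\tau_i\Big)(1,0,\dots,0).$$

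The mode *fire* sets

$$\xi^+=F\xi+\sum_iU_iv_i,\qquad v_1^+=(P\xi^+,\theta),\qquad v_i^+=0\ \ (i>1),\qquad f^+=\sum_iE_iv_i.$$

Take an infinite zero-output trajectory with $d=1$, and discard its first step so that $\theta=1$. Waiting forever would empty the slots and produce output $1$. So there are infinitely many fires.

After a fire, $v_1=\pi(\xi)$ and the other slots are zero. If $M$ waits followed, the output would become $1$. Hence the next fire comes after $i-1$ waits for some $i\le M$. It executes the update of letter $i$ and loads $E_i\pi(\xi)$ into the buffer. The next output is zero, so $i>g$.

Successive fires are therefore separated by at least $g$ waits. The added term in $f^+$ vanishes during these waits, so every buffer entry reaches the output. Thus all guards hold, and we obtain an infinite run.

Conversely, given a run, start with $\theta=1$, $v_1=\pi(\xi)$, and the other slots and the buffer zero. Encode letter $i$ by $i-1$ waits and a fire. All outputs are zero. ∎

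### C. Proof of Part (b)

Let $H=p(p+1)$. We use a data ring of $H$ cells $(a_j,e_j)$, two scalar marker rings of lengths $p$ and $p+1$, and a flag $\varphi$. After each letter, all three rings rotate by one cell past a fixed head. Let $j$ denote the data cell under the head, so that $j$ increases by one modulo $H$ at each step.

Every letter requires the entries of each marker ring to sum to $1$. The eight letters have the following further guards and updates.

- *Home*, for $c\in\{0,1\}$: require $\varphi=1$, then set $\varphi\leftarrow0$ and $a_j\leftarrow c$.
- *Skip*, for $i\in\{1,2\}$: require the head cell of marker ring $i$ to be zero.
- *Work*, for $i\in\{1,2\}$ and $b\in\{0,1\}$: require the head cell of marker ring $i$ to be zero and $a_{j-1}=e_{j-1}$. Apply (8) with indices modulo $H$, and set $\varphi\leftarrow1$.

*No infinite run.* Suppose that one exists. Each marker ring has a nonzero cell. Since $p$ and $p+1$ are coprime, these two cells are under the head together once every $H$ steps. Number the data cells so that $j=0$ at those times.

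Only Home is possible at $j=0$. Hence Home occurs infinitely often, and the flag forces Work to occur infinitely often. Let $J\in\{1,\dots,H-1\}$ be the highest cell at which Work occurs infinitely often. Step 1 of Part (a) now applies, because Home only overwrites some $a_j$ by $0$ or $1$. It shows that $a_0$ is unbounded, which is impossible because Work never occurs at cell $0$.

*A long run.* Start with zero data, $\varphi=1$, and a single $1$ under the head in each marker ring. Follow the word $W_{H-1}(0)$ for $K=1$, using one revolution per non-seed letter. Each revolution begins with Home, taking $c=1$ if the letter is preceded by a seed and $c=0$ otherwise. It uses Work at the level of the letter and Skip elsewhere. The extra assignments to $a_{H-1}$ and $e_{H-1}$ are never tested. This gives a run of length at least $\exp_{H-2}(2)$.

*Dimension.* The system has $2p^2+4p+2$ coordinates. Apart from the common rotation, its letters depend on nine functionals: $a_j,a_{j-1},e_{j-1},e_{j-2},\varphi$, the two marker head cells, and the two marker sums. Lemma 2 with $m=8$, $r=9$ and $g=4$ adds 125 states, and its formulas give bounded integer entries. Lemma 1 shows that the resulting index is finite. ∎

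## Appendix D: Proof of Theorem 4

We first introduce a class of guarded systems that is also used in Appendices E and F.

A guarded system is *decoupled* if each letter treats each coordinate $a$, called a *register*, separately. It may test $a=c$, and it then applies $a\leftarrow\alpha a+\gamma$. Here $c$ and $\gamma$ are dyadic, and $\alpha\in\{1/2,1,2\}$. We associate with this update the matrix

$$M=\begin{bmatrix}1&0\\ \gamma&\alpha\end{bmatrix},\qquad M\begin{bmatrix}1\\a\end{bmatrix}=\begin{bmatrix}1\\ \alpha a+\gamma\end{bmatrix}.$$

A *violation* in a word is a pair of consecutive tests of one register such that the value passing the first test evolves into a value failing the second.

**Lemma 3.** If a decoupled system has no infinite run, then every infinite word has violations starting arbitrarily late.

*Proof:* Suppose that a suffix has no violation. The updates are invertible, so each register can be initialized to pass its first test in that suffix. It then passes all later tests, which gives an infinite run. ∎

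**Lemma 4 (Reversible Clock).** For every $h\ge1$, there is a decoupled system with $3h+1$ registers and $5h+1$ letters that has no infinite run but has a run longer than $\exp_h(1)$.

*Proof:* The registers are $X_0$ and $X_j,Y_j,\varphi_j$ for $1\le j\le h$. Level $j$ has five letters, where $b\in\{1,2\}$.

| Letter | Guard | Update |
|---|---|---|
| forward move | $\varphi_j=1$ | $X_j\leftarrow(X_j-b)/2,\ \ Y_j\leftarrow2Y_j+b$ |
| turn | $\varphi_j=1,\ X_j=0$ | $\varphi_j\leftarrow\varphi_j+1$ |
| backward move | $\varphi_j=2$ | $X_j\leftarrow2X_j+b,\ \ Y_j\leftarrow(Y_j-b)/2$ |

One further letter counts as a forward move of level $h+1$ and has no registers of its own.

In addition, each move of level $j+1$ *ticks* level $j$. A tick adds $1$ to $X_j$ for a forward move and subtracts $1$ for a backward move. For $j\ge1$, it also requires $\varphi_j=2$ and $Y_j=0$, and it decreases $\varphi_j$ by one. For $j=0$, it requires $X_0=0$ for a forward move and $X_0=1$ for a backward move.

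*Step 1 (Between two ticks).* Let $j\ge1$. Between consecutive ticks, level $j$ performs forward moves, one turn, and backward moves. Let $b_1,\dots,b_k$ be the forward digits. The turn requires $X_j=0$, so the value of $X_j$ just after the first tick is

$$V=\sum_{i=1}^kb_i2^{i-1},\qquad 0\le V\le2^{k+1}-2. \tag{9}$$

Every nonnegative integer has exactly one such expansion with digits in $\{1,2\}$. At the turn, $Y_j$ has the reversed expansion. The backward moves must return $Y_j$ to zero, so their digits are $b_k,\dots,b_1$. They therefore restore $X_j=V$.

*Step 2 (No infinite run).* A *streak* is a sequence of successive moves of one level in one direction. In an infinite run, take the highest level that occurs infinitely often. It is ticked only finitely often, so its moves eventually have one direction. It thus has arbitrarily long streaks.

Consider a streak of length $L$ at level $j+1$, with $j\ge1$. By Step 1, its first $L-1$ ticks produce distinct nonnegative integers $V$. One of them is at least $L-2$. By (9), level $j$ then has a streak of length $k$ with $2^{k+1}\ge L$.

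Descending through the levels, we find arbitrarily long streaks at level 1. The tests on $X_0$ forbid even a streak of length two, a contradiction.

*Step 3 (A long run).* Put $K_1=1$ and $K_{j+1}=2^{K_j+1}-2\ge2^{K_j}$. Call level $i\ge1$ *idle* if $(X_i,Y_i,\varphi_i)=(0,0,2)$, and call level 0 idle if $X_0=0$.

Suppose that $(X_j,Y_j,\varphi_j)=(V,0,1)$ for an integer $0\le V\le K_{j+1}$, and that all lower levels are idle. We claim that letters of level at most $j$ can set $\varphi_j=2$ and restore all other registers.

The expansion (9) of $V$ has $k\le K_j$ digits. Perform the $k$ forward moves, the turn, and the $k$ backward moves. The register $X_{j-1}$ takes the values $1,\dots,k,k-1,\dots,0$. For $j=1$ all guards hold directly. For $j>1$, apply the claim at level $j-1$ after each move. This proves the claim by induction.

Starting with all levels idle, the top letter can therefore be applied $K_{h+1}\ge\exp_h(1)$ times, with other letters in between. ∎

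*Proof of Theorem 4.* Replace each register of the clock by a block $z\in\mathbb R^2$ with one output. If the letter tests the register against $c$, the output is $(-c,1)z$ and the update is

$$z^+=M(1,c)^\top d.$$

Otherwise the output is zero and $z^+=Mz$. The dimensions and entries are as stated.

For constant $d\ne0$, each violation produces a nonzero output at its second test. By Lemma 3, no infinite word hides $d$. Theorem 1 gives a bounded DO.

Now follow the long run of Lemma 4, of length $L$, starting with all blocks zero. For *any* disturbance sequence, each block remains a multiple of $(1,a)^\top$, where $a$ is the current value of its register. All $L$ outputs are therefore zero.

Repeat this word periodically and take the record with zero inputs and outputs. Keep $x$ and $d$ at zero until the start of any chosen period, and then let $d$ ramp with slope $\pm1$. At the last step of that period, both $\pm(L-1)$ belong to $[\![\mathbf d_k]\!]^+$. Every DO thus has asymptotic error at least $L-1\ge\exp_h(1)$. ∎

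## Appendix E: Proof of Theorem 5

### A. Proof of Part (a)

Suppose that no infinite word has a nonzero initial state with zero output. Then $\Phi_\sigma$ is injective on $\ker\Xi_\sigma$. It therefore induces a projective embedding from the corresponding projective subspace into real projective space of dimension $n-1$.

Step 1 of Appendix A uses only three facts: maps can be composed, preimages of subspaces are subspaces, and a subspace of full dimension is the whole space. These facts hold for projective embeddings. Hence every word of length $N(n,m)$ determines the initial state.

This proves (a). It also shows that pathwise observability is equivalent to the absence of infinite zero-output trajectories from nonzero states. ∎

### B. Proof of Parts (b) and (c)

There is now no disturbance to supply a nonzero constant to the blocks. Instead, the blocks feed one another, and a 3-adic estimate rules out cancellation.

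**Lemma 5.** From a decoupled system with $R$ registers, one can construct a rational switched linear system of order $4R$, with the same letters and invertible state matrices, such that:

- it is pathwise observable if and only if the decoupled system has no infinite run;
- a run of length $L$ forces its index to exceed $L$.

*Proof:* Give register $i$ two blocks $z_{2i-1},z_{2i}\in\mathbb R^2$, and put $s=\sum_Jz_J$. Let $\eta_J$ be the first entry of $s$ for odd $J$, and the second entry for even $J$.

If the letter tests the register of block $J$ against $c$, this block outputs $(-c,1)z_J$, and we put

$$\tilde z_J=z_J+3\eta_J(1,c)^\top.$$

Otherwise it outputs zero and $\tilde z_J=z_J$. In both cases,

$$z_J^+=9^JM\tilde z_J,$$

where $M$ is the matrix of the register's update.

Given a run, initialize each block at $(1,a)^\top$, where $a$ is the value of its register. Each block then stays on the line spanned by $(1,a)^\top$ for the current $a$, so all outputs vanish. This proves the second assertion and one direction of the first.

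For the other direction, let $\|\cdot\|_3$ be the maximum of the 3-adic absolute values of the entries of a rational vector, with $|3|_3=1/3$. Both $M$ and $M^{-1}$ have dyadic entries, so $M$ preserves this norm. Also $\|\tilde z-z\|_3\le\|z\|_3/3$, whence $\|\tilde z\|_3=\|z\|_3$. In particular, the state matrices are invertible.

Assume that there is no infinite run, but that some infinite word has a nonzero trajectory with zero output. The initial states of zero-output trajectories form a subspace defined by rational equations. We may therefore take the trajectory to be rational.

*Step 1 (One block dominates).* Let $D$ be the least index with $\|z_D\|_3=\|z\|_3$. Then

$$\|z_D^+\|_3=9^{-D}\|z\|_3,\qquad \|z_J^+\|_3\le9^{-J}\|z\|_3\quad\text{for all }J.$$

So $D$ never increases, and it is eventually constant. At all sufficiently late times, $\|z^+\|_3=9^{-D}\|z\|_3$, and hence

$$\|z_J\|_3\le\tfrac19\|z\|_3\quad(J>D),\qquad \|\tilde z_J\|_3\le\tfrac19\|z\|_3\quad(J<D). \tag{10}$$

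Block $D$ is then the only block of maximal norm, so $\|s\|_3=\|z\|_3$. Consequently, whenever a register is tested, at least one of its two blocks satisfies

$$\|\tilde z_J-z_J\|_3=\tfrac13\|z\|_3. \tag{11}$$

*Step 2 (A late violation).* By Lemma 3, some register has a violation at times $t_0<t_1$ late enough for (10) and (11) to hold. Let $J$ be either of its blocks.

The zero output at $t_0$ makes $\tilde z_J(t_0)$ a multiple of $(1,c)^\top$. A nonzero multiple would give a nonzero output at $t_1$. Thus both blocks satisfy

$$\tilde z_J(t_0)=0,\qquad z_J(t_1)=0.$$

Neither block is $D$. Their indices are adjacent, so both exceed $D$ or both are less than $D$.

In the first case, (11) at $t_0$ gives $\|z_J\|_3=\|z\|_3/3$ for one of them. In the second case, (11) at $t_1$ gives $\|\tilde z_J\|_3=\|z\|_3/3$ for one of them. Each conclusion contradicts (10). ∎

Lemmas 4 and 5 prove (b).

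For (c), repeat modes so that they are indexed by $i\in\{0,1\}^k$, where $k=\lceil\log_2m\rceil$. Take one copy of the state space for each pair $(t,i)\in\mathbb Z_k\times\{0,1\}^k$. The new mode $b\in\{0,1\}$ moves the contents of copy $(t,i)$ to copy $(t+1,i')$, where $i'$ is obtained by adding $b$ modulo two to bit $t$ of $i$. Each copy with $t=0$ is measured separately by $\Xi_i$ and multiplied by $\Phi_i$ as it moves.

Both modes permute the copies. The contents of each copy therefore follow their own trajectory of the original system, at one step per $k$ new steps. Conversely, a suitable binary word makes one copy follow any prescribed original word. This construction preserves invertibility, pathwise observability and its failure, and lower bounds on the index. Its order is $nk2^k=O(h^2\log h)$. ∎

## Appendix F: Proof of Theorem 6

Both problems belong to TOWER: by Theorems 1 and 5(a), it suffices to compute ranks for all words of length $N(n,m)$.

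For hardness, fix a language in TOWER. Counter machines simulate Turing machines with elementary overhead [18]. From an input string, we can therefore construct in elementary time an integer $h$ and a deterministic counter machine, started with zero counters, with these properties:

- if the string is in the language, the machine halts with zero counters after $T\ge1$ steps, where $5T^2\le\exp_h(1)$;
- otherwise, it never halts.

Its instructions increment a counter, or branch on whether a counter is zero and decrement it if it is not.

*Step 1 (Equality tests suffice).* Use one register for the control location, one for each counter, and an auxiliary register $t$, initially zero. Each instruction tests the location and adds a constant to it. Increments and zero branches are immediate.

Implement the nonzero branch for a counter $c$ as follows.

1. Decrement $c$.
2. Any number of times, decrement $c$ and increment $t$. Then test $c=0$.
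3. Any number of times, increment $c$ and decrement $t$. Then test $t=0$.

From an integer $c\ge0$ and $t=0$, this sequence can be completed exactly when $c\ge1$, and its result is $c-1$. We obtain a decoupled system that can reach the halting location from its initial configuration exactly when the machine halts. In that case, at most $T(2T+3)\le5T^2$ steps suffice. No instruction is available at the halting location.

*Step 2 (Adding the clock).* Add the registers of Lemma 4, and use three kinds of letters:

- a clock letter executed together with an instruction from Step 1;
- the inverse of a clock letter, allowed only at the halting location;
- a restart, which tests for the halting location with all counters and $t$ zero, and restores the initial location.

The inverse of a letter applies $a\leftarrow(a-\gamma)/\alpha$. If the original letter tests $a=c$, the inverse tests $a=\alpha c+\gamma$. The combined system is thus decoupled.

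If the machine halts, run it alongside a prefix of the long clock run, undo that prefix, and restart. Repeating this gives an infinite run.

Conversely, clock runs have bounded length by Lemmas 1 and 4, and so do their reversals. Between restarts, all letters of the first kind precede all letters of the second kind. An infinite run must therefore restart infinitely often. Between two restarts, the system of Step 1 goes from its initial configuration to the halting location, so the machine halts.

*Step 3 (The two reductions).* The combined system has an infinite run exactly when the string is in the language.

Apply Lemma 2 with $P=I$ and $F=0$. By Theorem 1 and its proof, the resulting plant has a bounded DO exactly when the string is not in the language.

Alternatively, apply Lemma 5 and the two-mode construction of Appendix E. The resulting system is pathwise observable exactly when the string is not in the language.

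Both constructions take elementary time. Since TOWER is closed under complement, both problems are TOWER-hard under the stated restrictions. ∎
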